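\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf A Short Proof of Convergence and Transmission Stopping for
Quantized Database Allocation over Dynamic Networks with Recurring Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the randomized data allocation algorithm of Rikos,
Hadjicostis, and Johansson. The nodes hold positive integer data, and the
network switches among subgraphs of a connected graph whose links all recur
within windows of bounded length. Their convergence theorem states that, with
any prescribed probability below one, every node has computed its exact optimal
allocation and stopped transmitting by some fixed time step. We give a short,
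self-contained proof for the algorithm as specified in their text (the
pseudocode has misprints). The node that acquires the largest mass of the entire
execution never forwards it. Two observations about a single link then show
that all nodes agree and fall silent. No hitting time estimate and no induction
over merges is needed. Like the theorem, the proof gives no explicit rate.
\end{abstract}

\section{Introduction}

When devices with different memory capacities share a database, it is natural
to fill the same fraction of every memory. That fraction is a ratio of two
network-wide sums. Wireless devices should find it by exchanging integers over
links that come and go, and should then stop transmitting in order to save
energy.

Rikos, Hadjicostis, and Johansson \cite{RHJ} proposed an algorithm that does so
without knowledge of any global parameter. It builds on mass summation
\cite{RH,RHJ2}: pairs of integers, called masses, travel through the network
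and are added when they meet, while the nodes announce the largest mass they
have heard of. The analysis in \cite{RHJ} follows the execution forward, one
merge at a time. It therefore has to deal with a leading mass that can grow, be
tied, or be overtaken.

\vspace{.2cm}
\noindent\textbf{Main Contributions.}
We look instead at the largest mass that \emph{ever} occurs, which cannot be
overtaken. Under the assumptions of \cite{RHJ} (positive integer data, and a
connected nominal graph whose links recur within bounded windows), and with the
algorithm read as in Remark~\ref{rem:reading}, we obtain the following.
\begin{itemize}
\item With probability one, if a node forwards mass infinitely often, then so
does each of its nominal neighbors; see Lemma~\ref{lem}. This is the only step
that involves a probability estimate.
\item We deduce \cite[Theorem~1]{RHJ} in full, with no case distinctions; see
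Theorem~\ref{thm}.
\item The same proof applies to directed networks, provided that the nominal
digraph is strongly connected and the nodes know their current out-neighbors;
see Remark~\ref{rem:directed}.
\end{itemize}
The proofs rely on no result from the literature.

\section{Notation and Background}

We write $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{Z}_+=\mathbb{N}\cup\{0\}$.
Pairs $(z,y)\in\mathbb{Z}_+^2$ are added componentwise and ordered
lexicographically: $(z,y)\prec(z',y')$ if $z<z'$, or if $z=z'$ and $y<y'$. The
\emph{ratio} of a pair with $z>0$ is $y/z$.

\vspace{.2cm}
\noindent\textbf{Graph-Theoretic Notions.}
The network is a fixed sequence of undirected graphs $\mathcal{G}[k]$,
$k\in\mathbb{Z}_+$, on the node set $\mathcal{V}=\{v_1,\dots,v_n\}$, $n\ge2$.
The neighbors of $v_j$ in $\mathcal{G}[k]$ form the set $\mathcal{N}_j[k]$. A
message sent at step $k$ over a link of $\mathcal{G}[k]$ is delivered in that
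step.

\vspace{.2cm}
\noindent\textbf{Node Operation.}
Node $v_j$ stores a \emph{mass} $a_j[k]=(z_j[k],y_j[k])$ and a \emph{state}
$s_j[k]=(z^s_j[k],y^s_j[k])$, whose ratio is denoted by $q^s_j[k]$. It also
stores the set $S_j$ of nodes to which it has sent its current state.

\vspace{.2cm}
\noindent\textbf{Database Model.}
Node $v_j$ has memory $\nu_j^{\max}$, of which $\delta_j$ is occupied, and
incoming load $l_j$. The sums of these quantities over all nodes are
$\nu^{\max}$, $\delta_{\mathrm{tot}}$, and $\mu$, respectively.

\section{Problem Formulation}

All memories are filled to the same fraction exactly when each $v_j$ receives
the amount of data
\begin{equation}\label{eq:opt}
w_j^*=\frac{\mu+\delta_{\mathrm{tot}}}{\nu^{\max}}\,\nu_j^{\max}-\delta_j .
\end{equation}
This is the optimal allocation of \cite[Eq.~(8)]{RHJ}. The goal is to reach a
time step from which every $v_j$ outputs $w_j^*$ and no node transmits.

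\section{Quantized Data Allocation Algorithm and Its Analysis}

We work under the three assumptions of \cite{RHJ}.

\begin{assum}\label{as:graph}
There are a connected \emph{nominal graph} $\mathcal{G}$, an integer $l$, and
times $0=t_0<t_1<\cdots$ with $t_{m+1}-t_m<l$, such that the union of
$\mathcal{G}[t_m],\dots,\mathcal{G}[t_{m+1}-1]$ equals $\mathcal{G}$ for
every $m$.
\end{assum}

\begin{assum}\label{as:id}
The nodes have distinct IDs.
\end{assum}

\begin{assum}\label{as:mem}
The load fits: $\mu\le\nu^{\max}-\delta_{\mathrm{tot}}$.
\end{assum}

By Assumption~\ref{as:graph}, every nominal link is present at least once in
any $2l$ consecutive steps. Assumption~\ref{as:id} allows $v_j$ to maintain
$S_j$, and Assumption~\ref{as:mem} makes \eqref{eq:opt} fit in each memory.

\begin{defn}\label{def:active}
Node $v_j$ is \emph{active} at step $k$ if $a_j[k]\ne(0,0)$,
$a_j[k]\prec s_j[k]$, and these two pairs have different ratios.
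\end{defn}

This is the forwarding test of \cite[Algorithm~1.A, Conditions~3 and~4]{RHJ}.
In our notation, each node $v_j$ executes Algorithm~1 of \cite{RHJ} as follows.

\textbf{Initialization:}
Set $a_j[0]=s_j[0]=(l_j+\delta_j,\nu_j^{\max})$ and $S_j=\emptyset$.

\textbf{Iteration - Step 1. Broadcasting:}
If $\mathcal{N}_j[k]\not\subseteq S_j$, broadcast $s_j[k]$ to
$\mathcal{N}_j[k]$ and add these nodes to $S_j$.

\textbf{Iteration - Step 2. Forwarding:}
Draw a target uniformly from $\mathcal{N}_j[k]\cup\{v_j\}$, independently of
all other draws. If active, hand the whole mass to the target. Otherwise, keep
the mass and ignore the draw.

\textbf{Iteration - Step 3. Updating:}
Let $a_j[k+1]$ be the sum of the masses now held. Let $s_j[k+1]$ be the largest
of $s_j[k]$, $a_j[k+1]$, and the states just received. If the state has
changed, empty $S_j$.

\textbf{Output:}
The output at step $k$ is $\nu_j^{\max}/q_j^s[k]-\delta_j$.

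\begin{remark}\label{rem:reading}
We begin each round with the transmissions, so the initial broadcast of
\cite{RHJ} is Step~1 at $k=0$. On three points where the pseudocode of
\cite{RHJ} departs from the accompanying text, we follow the text.

(a) The text tests $\mathcal{N}_j[k]\not\subseteq S_j$ at every step. Line~4b
tests $S_j\cap\mathcal{N}_j[k]\neq\emptyset$ after a reception. This must be a
misprint, since on a static graph the broadcasts would never end.

(b) A mass sent over the virtual self-edge counts as received and is tested
again, like the token in \cite[Lemma~2]{RHJ}. A node that has received nothing
is then inactive and has an unchanged state, so it makes no difference whether
it performs Steps~2 and~3.

(c) The text initializes the state to the mass, whereas the pseudocode has
$z_j^s[0]=1$. The proofs below hold with either value.
\end{remark}

\subsection{Operation over Dynamic Graphs}

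Three properties of every execution can be read off the rules.

\textbf{(P1)} Masses are only moved and added. Hence
$\sum_j a_j[k]=(\mu+\delta_{\mathrm{tot}},\nu^{\max})$ for all $k$, masses take
finitely many values, and every nonzero mass has $z\ge1$.

\textbf{(P2)} A state changes only by copying a larger mass or state. Hence it
never exceeds the largest mass that has occurred, and it is eventually
constant.

\textbf{(P3)} Once $v_j$ has its final state, $S_j$ is never emptied again and
each broadcast enlarges it. Hence $v_j$ broadcasts finitely often. Every
nominal neighbor of $v_j$ later appears in some $\mathcal{N}_j[k]$, so by
Step~1 it receives this final state.

\vspace{.2cm}
\textbf{Comparison with Previous Works.}
The proof in \cite{RHJ} is the only earlier proof of Theorem~\ref{thm} that we
know of. It quotes a lower bound on the probability that a random walk crosses
the dynamic graph, and amplifies it into a hitting time estimate. It then runs
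$n-1$ rounds of flooding and merging, sharing the failure probability among
them. It is written for a single leading mass, and the cases of ties and
changes of leader are declared analogous. It does not treat masses that the
ratio test brings to rest before they merge (see Section~\ref{sec:example}).
The analyses of related randomized algorithms on static digraphs
\cite[Proposition~2]{RH}, \cite[Theorem~2]{RCHJ} also count successive merges.
Our proof has no rounds, follows no mass beyond one link, and does not ask which
masses merge.

Several ingredients are borrowed. Mass conservation and the stationary leading
mass come from \cite{RH,RHJ2,RHJ}, and the spreading of the largest state is
ordinary max-consensus. Lemma~\ref{lem} adapts an argument from chip-firing: in
an infinite game on a connected graph every vertex fires infinitely often,
since otherwise chips would pile up without bound \cite{BLS}. Its probabilistic
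part is the standard conditional Borel--Cantelli argument, which also shows
that random executions of population protocols \cite{AADFP} are fair.

\subsection{Convergence of the Algorithm}

Both statements below concern the algorithm above, under
Assumptions~\ref{as:graph}--\ref{as:mem} and with
$l_j,\delta_j,\nu_j^{\max}\in\mathbb{N}$ for every $v_j\in\mathcal{V}$.

\begin{lemma}\label{lem}
With probability one, every nominal neighbor of a node that is active
infinitely often is itself active infinitely often.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:A}.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{RHJ}}]\label{thm}
For every $p_0'\in(0,1)$ there is $k_0'\in\mathbb{Z}_+$ such that, with
probability at least $p_0'$, at all steps $k\ge k_0'$ every node $v_j$
(i)~outputs the optimal amount $w_j^*$ in \eqref{eq:opt}, and (ii)~makes no
transmission.
\end{theorem}

\begin{proof}
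Given in Appendix~\ref{app:B}.
\end{proof}

\begin{remark}\label{rem:directed}
Property (P3) and the proof of Lemma~\ref{lem} use each link only from sender
to receiver. Theorem~\ref{thm} therefore holds, with the same proof, when the
graphs are directed, $\mathcal{G}$ is strongly connected, and
$\mathcal{N}_j[k]$ is the set of current out-neighbors, known to $v_j$.
Directed networks are listed as future work in \cite{RHJ}.
\end{remark}

\begin{remark}
The theorem in \cite{RHJ} asserts only that $k_0'$ exists. The argument given
there also produces a formula for it, and ours does not. However, $k_0'$ can be
chosen independently of the switching sequence. Fix the data, $\mathcal{G}$,
and $l$. Call a sequence of subgraphs of $\mathcal{G}$ \emph{admissible} if
each link appears in any $2l$ consecutive steps; our proofs use nothing else
about the sequence. Let $F_k$ be the event that at step $k$ all states equal
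the largest current mass, no node is active, and each $S_j$ contains all
nominal neighbors. After $F_k$ nothing changes, so these events increase. By
Appendix~\ref{app:B} and (P3), $\Pr(F_k)\to1$. Moreover, $\Pr(F_k)$ depends
only on the first $k$ graphs. If for each $k$ some admissible sequence had
$\Pr(F_k)<p_0'$, a diagonal argument would give one admissible sequence with
$\Pr(F_k)<p_0'$ for all $k$, which is impossible.
\end{remark}

\section{Illustrative Example}\label{sec:example}

Consider the static path $v_1$--$v_2$--$v_3$ with loads $2,1,1$, memories
$9,4,8$, and all $\delta_j=1$. The initial masses are $(3,9)$, $(2,4)$,
$(2,8)$. At step $1$ only $v_2$ is active, and with probability $1/3$ it draws
$v_3$. The execution is then as follows.
\begin{center}
\begin{tabular}{c|ccc|c}
$k$ & $s_1[k]$ & $s_2[k]$ & $s_3[k]$ & broadcasting\\ \hline
0 & $(3,9)$ & $(2,4)$ & $(2,8)$ & all\\
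1 & $(3,9)$ & $(3,9)$ & $(2,8)$ & $v_2$\\
2 & $(3,9)$ & $(3,9)$ & $(4,12)$ & $v_3$\\
3 & $(3,9)$ & $(4,12)$ & $(4,12)$ & $v_2$\\
4 & $(4,12)$ & $(4,12)$ & $(4,12)$ & $v_1$
\end{tabular}
\end{center}
From step $5$ on the network is silent, with the optimal outputs $2$, $1/3$,
$5/3$. The initial leader $(3,9)$ has been overtaken by $(4,12)$, but it never
moves, because both pairs have ratio $3$. Thus the masses need not merge into
one (compare partial mass summation in \cite{RH,RHJ2}). Our proof needs only
that the surviving masses share a ratio.

\section{Conclusions and Future Directions}

We have reproved the convergence and transmission stopping theorem of
\cite{RHJ} under its original assumptions. The holder of the largest mass of
the execution eventually stays inactive. Its state and its inactivity both
spread along links, and conservation of mass identifies the common ratio.

The argument is qualitative. It would be interesting to determine how the worst
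case stopping time depends on $n$ and $l$.

\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:A}

There are finitely many ordered pairs of nominal neighbors, so it suffices to
consider one pair $v_j,v_i$.

Start a \emph{trial}, lasting $2l$ steps, whenever $v_j$ is active and no trial
is in progress. The trial \emph{succeeds} if throughout it every node draws
itself, except that $v_j$ draws $v_i$ whenever their link is present. Whether a
trial starts at step $k$ is determined by the draws before step $k$. Given
those draws, it succeeds with probability at least $\beta=n^{-2ln}$. Hence, for
all $N$ and $M$, the probability that trials $N+1,\dots,N+M$ all take place and
all fail is at most $(1-\beta)^M$. Let $M\to\infty$ and take the union over
$N$. With probability one, if there are infinitely many trials, then infinitely
many succeed.

Consider such an execution, and suppose that $v_j$ is active infinitely often.
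By (P2), infinitely many successful trials start after $v_j$ has reached its
final state. In each of them $v_j$ keeps the same mass, and so stays active,
until the link to $v_i$ is present. This happens during the trial, and $v_j$
then hands its mass to $v_i$. Thus $v_i$ receives a mass with $z\ge1$
infinitely often. If $v_i$ were active only finitely often, then
$z_i[k]\to\infty$, contradicting (P1). \hfill$\square$

\section{Proof of Theorem~\ref{thm}}\label{app:B}

Fix an execution in which the conclusion of Lemma~\ref{lem} holds. By (P1),
there is a largest mass that ever occurs,
\[
a^*=\max_{j,\,k}\,a_j[k].
\]
Let $q^*$ be its ratio, and let $v_r$ hold $a^*$ at some step. By (P2), no
state ever exceeds $a^*$, so a node holding $a^*$ is inactive. Such a node also
receives no mass, as the sum would exceed $a^*$. Therefore $v_r$ keeps $a^*$
forever, is never active again, and has final state $a^*$.

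If a node has final state $a^*$, then by (P3) so do its nominal neighbors.
Since $\mathcal{G}$ is connected, all nodes have final state $a^*$.

If some node were active infinitely often, then Lemma~\ref{lem}, applied along
a path from that node to $v_r$, would make $v_r$ active infinitely often. So
every node is active finitely often. By (P3), every node also broadcasts
finitely often.

Consequently, for all large $k$, every state is $a^*$, no node is active, and
nothing is transmitted. By Definition~\ref{def:active}, each mass is then zero
or has ratio $q^*$, so $y_j[k]=q^*z_j[k]$. Summing over $j$ and using (P1),
\[
\nu^{\max}=q^*(\mu+\delta_{\mathrm{tot}}).
\]
By \eqref{eq:opt}, the output $\nu_j^{\max}/q^*-\delta_j$ of $v_j$ equals
$w_j^*$.

Thus the first step $T$ from which (i) and (ii) hold forever is finite with
probability one. It follows that $\Pr(T\le k)\to1$ as $k\to\infty$, and any
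$k_0'$ with $\Pr(T\le k_0')\ge p_0'$ proves the theorem. \hfill$\square$

\end{document}
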